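# A Sharp Threshold for Exact Perturb-and-MAP with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-and-MAP draws a random labeling of a Markov random field by adding Gumbel noise to the unary potentials and solving the resulting MAP problem. It presupposes a MAP solver, yet MAP inference is NP-hard however weak the pairwise potentials are. We ask when the noise itself makes exact inference tractable, and we find a sharp threshold in the total interaction strength at a vertex. If this strength is at most $\alpha<1$, and each individual edge is weaker than a constant depending only on $\alpha$, the exact perturbed optimum can be found in polynomial time with high probability. The graph, the potentials and the number of labels are otherwise arbitrary, and none of them affects the exponent. The restriction on individual edges can be dropped for two labels, and for any number of labels at strength $1/5$. For every $\alpha>1$ the problem is intractable unless $\mathrm{NP}=\mathrm{RP}$, even with arbitrarily weak edges.

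## 1 INTRODUCTION

Many methods in structured prediction treat an optimization routine as an oracle. Perturb-and-MAP is a prominent example (Papandreou and Yuille, 2011; Tarlow et al., 2012; Hazan and Jaakkola, 2012). It adds independent Gumbel variables to the unary potentials of a Markov random field and returns the best labeling of the perturbed model. This one operation is used to generate samples, bound partition functions and train predictors (Hazan et al., 2019).

The oracle is easy to implement when the model is already tractable, for example when it is a tree or a binary attractive model. For general potentials, worst-case theory offers nothing. Even very weak interactions are hard, because scaling down an objective does not change its maximizer. The oracle, however, only receives instances whose unary potentials are random. Tiny noise cannot help, since it does not affect the value of a maximum cut. Enormous noise makes the vertices independent. We ask where between these extremes the problem becomes easy.

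The closest earlier answer is due to Gamarnik et al. (2014). They give an approximation scheme for binary models of maximum degree $\Delta$ with uniformly random potentials, provided the unary noise exceeds the pairwise potentials by a factor of order $\Delta^2$. Their method expands a computation tree, so the exponent of its running time depends on $\Delta$. To our knowledge, no earlier result locates the threshold for exact inference, or covers general models in which both the degree and the number of labels grow with the instance.

We measure a model by its *strength* (Definition 1), which for an Ising model is $\max_v\sum_u|J_{uv}|$. Our results are as follows.

- For every $\alpha<1$ there is an $\eta>0$ such that Perturb-and-MAP can be solved exactly, in polynomial time and with high probability, on all models of strength at most $\alpha$ whose edges have weight at most $\eta$. Neither $\eta$ nor the exponent depends on the degree or the number of labels (Theorem 3).
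- No bound on individual edges is needed when the strength is at most $1/5$, or when there are two labels. The two-label result holds for any noise of bounded density.
- For every $\alpha>1$ and every $\eta>0$, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).
- In each tractable case, forcing one vertex to change its label changes a set of optimal labels whose size has an exponential tail (Theorem 2).

Strength below one is also a standard sufficient condition for Dobrushin's (1968) uniqueness criterion. For models with weak individual edges, exact perturbed optimization is therefore tractable up to this classical bound for Gibbs sampling, and no further.

## 2 BACKGROUND

### 2.1 Pairwise Models

Let $G=(V,E)$ be a graph on $V=[n]$ and let $[k]$ be the set of labels. The score of a labeling $x\in[k]^V$ is
$$
Q(x)=\sum_{v\in V}\big(\theta_v(x_v)+\xi_v(x_v)\big)+\sum_{uv\in E}\theta_{uv}(x_u,x_v),
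$$
with the convention $\theta_{vu}(l,i)=\theta_{uv}(i,l)$. An adversary chooses $G$ and the rational potentials $\theta$, and the noise $\xi$ is drawn afterwards. The task is to maximize $Q$.

**Definition 1 (Weight and strength).** The *weight* of an edge is
$$
c_{uv}=\max_{i,j,l,m}\big|\theta_{uv}(i,l)-\theta_{uv}(j,l)-\theta_{uv}(i,m)+\theta_{uv}(j,m)\big|.
$$
The *strength* of the model is $\frac14\max_v\sum_u c_{uv}$.

An Ising edge $J_{uv}x_ux_v$ has weight $4|J_{uv}|$. A Potts edge $w_{uv}\mathbf 1[x_u=x_v]$ has weight $2|w_{uv}|$. For disjoint sets we write $c(A,B)=\sum_{u\in A,v\in B}c_{uv}$, and similarly for other edge functions. For a vector $g$ we write $g(A)=\sum_{v\in A}g_v$.

Replace $\theta_{uv}(i,l)$ by $\theta_{uv}(i,l)-\theta_{uv}(i,1)-\theta_{uv}(1,l)+\theta_{uv}(1,1)$ and move the difference into the unary potentials. This changes neither $Q$ nor the weights. Edges of weight zero disappear, and the remaining edges satisfy
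$$
|\theta_{uv}(i,l)|\le c_{uv},\qquad |\theta_{uv}(i,l)-\theta_{uv}(j,l)|\le c_{uv}\tag{1}
$$
in both orientations. We assume this form throughout.

The *field* of a labeling $x$ at $v$ is $h^x_v(l)=\sum_u\theta_{vu}(l,x_u)$. By (1), its absolute value and its oscillation $\operatorname{osc}h^x_v=\max h^x_v-\min h^x_v$ are at most four times the strength. Call a label $l$ *live* at $v$ if
$$
\theta_v(l)+\xi_v(l)\ge\max_j\big(\theta_v(j)+\xi_v(j)\big)-4.
$$
When the strength is at most one, a labeling that cannot be improved by changing $v$ alone uses a live label at $v$.

### 2.2 Random Unary Potentials

The noise is always independent across vertices. We consider two kinds.

- *Gumbel noise:* the $\xi_v(l)$ are independent and $\Pr[\xi_v(l)\le t]=\exp(-e^{-t})$.
- *Smooth binary noise:* $k=2$ and each $\xi_v(1)-\xi_v(2)$ has density at most $1/4$.

Any density bound can be brought to $1/4$ by rescaling $Q$. The difference of two independent Gumbel variables also has density at most $1/4$. In both cases, distinct labelings almost surely have distinct scores. Algorithms are Turing machines that read the binary expansion of the noise, and we count its integer parts in the input length.

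The following result is our point of comparison.

**Theorem 1 (Gamarnik et al., 2014, Theorem 1).** *Consider a binary model of maximum degree $\Delta$ whose unary differences are uniform on $[-I_1,I_1]$ and whose pairwise entries are uniform on $[-I_2,I_2]$, all independent. If $\frac52(\Delta-1)^2I_2<I_1$, there is an additive FPTAS for the optimal score that succeeds with high probability.*

After rescaling, this model has smooth binary noise and strength at most $2\Delta I_2/I_1$. Theorem 3 therefore solves it exactly as soon as $2\Delta I_2<I_1$, even if the pairwise entries are adversarial. Gamarnik et al. also treat Gaussian pairwise entries and independent sets with random weights. Those interactions are unbounded, and we do not cover them.

Randomness in the unary potentials is also known to help with counting and sampling in Ising models on sparse graphs (Helmuth et al., 2023; El Alaoui et al., 2023; Han, 2026). Helmuth et al. leave open the tractability of moderate noise for those tasks. Ghoshal and Honorio (2018) give a polynomial-time method for learning Perturb-and-MAP predictors, which is a different task from computing the perturbed optimum.

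## 3 LOCALITY OF THE OPTIMUM

This section shows that the perturbed optimum responds only locally to a forced change. Appendix A.1 contains the proofs.

**Informal Theorem (see Theorem 2).** *Below the threshold, changing the label of one pinned vertex changes more than $L$ other optimal labels with probability $e^{-\Omega(L)}$, uniformly in the degree and the number of labels.*

Fix $\alpha\in[1/2,1)$. The constant $\eta(\alpha)=\Omega((1-\alpha)^6)$ is defined in equation (7).

**Definition 2 (Subcritical instance).** An instance is *$\alpha$-subcritical* if one of the following holds.

- (a) The noise is Gumbel, the strength is at most $\alpha$, and every $c_{uv}\le\eta(\alpha)$.
- (b) The noise is Gumbel and the strength is at most $1/5$.
- (c) The noise is smooth binary and the strength is at most $\alpha$.

Set $\beta=\sqrt\alpha$ in cases (a) and (c), and $\beta=e^{8/5}/5<1$ in case (b). Let
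$$
I=\beta-1-\log\beta\ \ge\ (1-\beta)^2/2.
$$

Fix a set $W\subseteq V$ of *pinned* vertices and two labelings $s,s'\in[k]^W$, none of which depends on the noise. The other vertices are *free*. Let $x$ and $y$ be the best extensions of $s$ and $s'$. Write
$$
W_{\ne}=\{v\in W:s_v\ne s'_v\},\qquad D=\{v\notin W:x_v\ne y_v\},\qquad S=D\cup W_{\ne}.
$$
We want to bound the *disagreement set* $D$. As in disagreement percolation (van den Berg and Maes, 1994), we compare it with a subcritical random graph. Here the graph is built from a flow.

For $A\subseteq S$, let $\operatorname{loss}(A)$ be the decrease in $Q$ when $x$ is overwritten by $y$ on $A$. Put
$$
q_{uv}=\theta_{uv}(x_u,x_v)+\theta_{uv}(y_u,y_v)-\theta_{uv}(x_u,y_v)-\theta_{uv}(y_u,x_v),
$$
so that $|q_{uv}|\le c_{uv}$, and let $q^+=\max(q,0)$. Expanding $Q$ gives
$$
\operatorname{loss}(A)=\sum_{v\in A}\operatorname{loss}(\{v\})-\sum_{uv\subseteq A}q_{uv}.\tag{2}
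$$
Hence the vector $g_v=\operatorname{loss}(\{v\})-\frac12q(\{v\},S\setminus\{v\})$ satisfies
$$
g(A)=\operatorname{loss}(A)-\tfrac12q(A,S\setminus A).\tag{3}
$$
Both identities hold for any two labelings that differ exactly on $S$. Note that $g_v$ is $\xi_v(x_v)-\xi_v(y_v)$ plus a quantity determined by $x$ and $y$.

**Lemma 1.** *Every $A\subseteq D$ satisfies $0\le\operatorname{loss}(A)\le q(A,S\setminus A)$. Consequently $|g(A)|\le\frac12q^+(A,S\setminus A)$.*

These are the cut conditions for routing the demands $g$ to $W_{\ne}$ with capacities $q^+/2$. The next lemma selects a canonical routing. It is a conditional form of the classical tiling of a zonotope by parallelepipeds (Shephard, 1974).

**Lemma 2.** *Let $\Gamma$ be a multigraph on $D\cup\{o\}$ with positive edge weights $w$, and let $\partial A$ be the set of edges leaving $A$. Let*
$$
Z=\Big\{g\in\mathbb R^D:\ |g(A)|\le\tfrac12\sum_{e\in\partial A}w_e\ \text{ for all }A\subseteq D\Big\}.
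$$
*One can assign an edge set $F(g)$ to each $g\in Z$ so that the following hold.*

1. *$F(g)$ connects $D\cup\{o\}$, unless $g(A)=\frac12\sum_{e\in\partial A}\pm w_e$ for some nonempty $A\subseteq D$ and some signs.*
2. *Let $T$ be a tree in $\Gamma$ with vertex set $P\cup\{o\}$, and fix $g_{D\setminus P}$. The vectors $g_P$ for which $g\in Z$ and $T\subseteq F(g)$ lie in a parallelepiped of volume $\prod_{e\in T}w_e$.*

*In particular, $\operatorname{vol}Z\le\sum_T\prod_{e\in T}w_e$, where the sum is over spanning trees of $\Gamma$.*

Merge $W_{\ne}$ into a single root $o$, keeping parallel edges. A *rooted tree* is a tree of $G$, after this merge, whose vertices are $o$ and some free vertices. Apply Lemma 2 to the edges on which $q^+$ is positive, with $w=q^+$. The result is a random edge set $F$. It connects $D\cup\{o\}$ almost surely, because the exceptions require the noise to lie on one of finitely many hyperplanes, each of probability zero.

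**Lemma 3.** *For an $\alpha$-subcritical instance there are numbers $\lambda_e\ge0$ with $\sum_u\lambda_{uv}\le\beta$ for all $v$ such that every rooted tree $T$ satisfies*
$$
\Pr[T\subseteq F]\le\prod_{e\in T}\lambda_e.
$$

For two labels this follows quickly from Lemma 2. With more labels, the pair $(x_v,y_v)$ is itself selected by the noise, and a union bound over pairs would make the threshold depend on $k$. We show instead that if the fields at $v$ are fixed, all label pairs together contribute a factor of at most $c_e/4$, just as in the binary case. The fields are not fixed. When the edges are weak, however, they can be predicted from a sparse sample of the labels, and summing over that sample costs little.

**Theorem 2.** *For every $\alpha$-subcritical instance and all $W,s,s'$,*
$$
\mathbb E\,e^{I|D|}\le e^{|W_{\ne}|}.
$$

## 4 FINDING THE OPTIMUM

Our algorithm starts with every vertex pinned to label 1 and releases the vertices one at a time. By Theorem 2, each release changes at most $L=O(\log(nk))$ other labels with high probability. Trying every connected set of that size would take time $(\Delta k)^{O(L)}$, which is not polynomial when $\Delta$ or $k$ grows. We instead assemble the disagreement set from smaller blocks, and we keep only the blocks that pass a test. Appendix A.2 contains the proofs of the three lemmas below.

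Fix a step $r\in[n]$ and an integer $L\ge1$. Let $x$ be the best labeling with $x_r=\dots=x_n=1$.

**Definition 3 (Block).** A *block* $(o,A,y)$ consists of an anchor $o\in[r]$, a set $A\subseteq[r-1]\setminus\{o\}$ with $|A|\le L$ and $G[A\cup\{o\}]$ connected, and a live label $y_v\ne x_v$ for each $v\in A$.

Let $\tau(U)$ be the sum of $\prod_{e\in T}c_e$ over the spanning trees $T$ of $G[U]$. Let $K$ be the $c$-weighted Laplacian of $G[A\cup\{o\}]$ with the row and column of $o$ removed. The matrix-tree theorem gives $\det K=\tau(A\cup\{o\})>0$.

If a block is part of a larger disagreement set $S$, then Lemma 1 constrains it. The constraint involves the unknown weights $c(\{v\},S\setminus(A\cup\{o\}))$. We replace these by a budget $b_v$ at each vertex. Lang et al. (2019) use budgets of this kind, on the unary potentials at the boundary of a block, to separate the block from the rest of a model. Their budgets come from an LP dual solution. Ours come from a short explicit list.

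**Lemma 4.** *Given $o$ and $A$, one can compute a set $\mathcal N(o,A)\subset\mathbb Q_{\ge0}^A$ of at most $128^L$ vectors, in time $2^{O(L)}$ times a polynomial in the input length, such that:*

1. *every $b\in\mathcal N(o,A)$ has $\det(K+\operatorname{diag}b)\le8^L\det K$;*
2. *every $b^*\ge0$ with $\det(K+\operatorname{diag}b^*)\le4^L\det K$ satisfies $b^*\le b$ for some $b\in\mathcal N(o,A)$.*

**Definition 4 (Admissible block).** A block is *admissible* if $A=\emptyset$, or if some $b\in\mathcal N(o,A)$ satisfies
$$
0\le\operatorname{loss}(B)\le c\big(B,(A\cup\{o\})\setminus B\big)+b(B)\qquad\text{for all }B\subseteq A.\tag{4}
$$

---
**Algorithm 1:** $\texttt{GrowBlocks}(x,r)$

Start with the list of empty blocks, one for each anchor $o\in[r]$. Apply the following operations in all possible ways, and add each resulting admissible block to the list, until nothing new appears.

- *Join:* combine $(o,A,y)$ and $(o,A',y')$, where $A\cap A'=\emptyset$, into a block on $A\cup A'$ with anchor $o$.
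- *Extend:* given $(u,A,y)$, choose a label for $u$ and a neighbor $o$ of $u$, and form a block on $A\cup\{u\}$ with anchor $o$.

---
**Algorithm 2:** $\texttt{ReleaseMAP}$

Set $x=(1,\dots,1)$. For $r=1,\dots,n$:

1. Run $\texttt{GrowBlocks}(x,r)$. Abort if its list ever has more than $M$ members.
2. For each listed block $(r,A,y)$ and each $j\in[k]$, form a candidate by overwriting $x$ with $y$ on $A$ and with $j$ at $r$.
3. Replace $x$ by the candidate of highest score.

Return $x$.

---

The test must admit a complete sequence of blocks leading to the true disagreement set, while admitting few blocks overall. The next two lemmas show that it does both.

**Lemma 5.** *Let $j\ne1$, let $y$ be the best labeling with $y_r=j$ and $y_{r+1}=\dots=y_n=1$, and let $D=\{v<r:x_v\ne y_v\}$. Almost surely, if $|D|\le L$ then $\texttt{GrowBlocks}(x,r)$ lists $(r,D,y_D)$.*

**Lemma 6.** *There is an absolute constant $C$ such that, at strength at most one and under either kind of noise, the expected number of admissible blocks is at most $nC^L$.*

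**Theorem 3.** *Fix $\alpha\in[1/2,1)$. Given an $\alpha$-subcritical instance and $\delta\in(0,1)$, Algorithm 2 with suitable $L$ and $M$ returns the exact maximizer of $Q$ with probability at least $1-\delta$ over the noise. Its running time is a fixed polynomial in the input length times*
$$
(nk/\delta)^{O((1-\alpha)^{-2})},
$$
*where the implied constant is absolute.*

*Proof.* Take $L=\lceil I^{-1}\log(3enk/\delta)\rceil$ and $M=3n^2C^L/\delta$. Apply Theorem 2 with $W=\{r,\dots,n\}$ and $W_{\ne}=\{r\}$. By Markov's inequality, all the sets $D$ in Lemma 5, of which there are fewer than $nk$, have size at most $L$ except with probability $\delta/3$. By Lemma 6, the true optimum at every step has at most $M$ admissible blocks, except with probability $\delta/3$.

Suppose both events hold and step $r$ starts from the true optimum. Then the step does not abort. Every candidate has label 1 on $\{r+1,\dots,n\}$, and by Lemma 5 the best such labeling is a candidate. Induction on $r$ proves correctness. The number of operations is polynomial in $M$, $2^L$ and the input length.

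It remains to bound the precision. The noise enters only through tests of liveness and through comparisons of $Q(x')-Q(x'')$, for distinct labelings, with zero or with a right-hand side of (4). At most $k^{2n}2^{O(n+L)}$ such comparisons are possible, and this collection does not depend on the noise. Each compares a variable of density at most $1/4$ with a constant. Except with probability $\delta/3$, all of them are therefore decided by $O(n\log k+L+\log(1/\delta))$ fractional bits of each noise variable. ∎

## 5 HARDNESS ABOVE THE THRESHOLD

The bound $\alpha<1$ in Theorem 3 cannot be replaced by any larger constant.

**Theorem 4.** *Fix $\alpha>1$, $\eta>0$ and $k\ge2$. Suppose a randomized polynomial-time algorithm maximizes $Q$ under Gumbel noise, with probability at least $3/4$, on every $k$-label model with strength at most $\alpha$ and edge weights at most $\eta$. Then $\mathrm{NP}=\mathrm{RP}$. This remains true when the degree is bounded by a constant depending on $\alpha$ and $\eta$.*

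The proof is in Appendix A.3. It follows the strategy of encoding Max-Cut with gadgets that have two phases (Sly, 2010). The gadgets are cliques, as in the sampling lower bounds of Galanis et al. (2024). On a large clique, maximizing over Gumbel noise produces the same entropy term that appears in the mean-field free energy. The clique therefore has two optimal phases once its strength exceeds one.

## 6 DISCUSSION

The noise that Perturb-and-MAP adds for statistical reasons also makes its optimization problem tractable, up to strength one. The threshold is exact for binary models. It is also exact for any number of labels when individual edges are weak, which includes fully connected models with interactions of size $O(1/n)$.

Three questions remain open. For $k>2$ with unrestricted edge weights, we only place the threshold between $1/5$ and $1$. We do not determine the complexity at strength exactly one. Finally, our algorithm is correct with high probability but does not certify its answer. Its exponent is also large, so it classifies the problem without providing a practical solver.

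## A Deferred Proofs

### A.1 Proofs of Lemmas 1–3 and Theorem 2

*Proof of Lemma 1.* The set $A$ contains only free vertices. Optimality of $x$ gives $\operatorname{loss}(A)\ge0$, and optimality of $y$ gives $\operatorname{loss}(S)\le\operatorname{loss}(S\setminus A)$. By (2),
$$
\operatorname{loss}(S)=\operatorname{loss}(A)+\operatorname{loss}(S\setminus A)-q(A,S\setminus A).
$$
This proves the first claim. The second follows from (3). ∎

*Proof of Lemma 2.* Order and orient the edges. Call a flow $f$ *feasible for $g$* if $|f_e|\le w_e/2$ for all $e$ and its net outflow at each $v\in D$ is $g_v$. By Gale's (1957) form of the max-flow min-cut theorem, such a flow exists exactly when $g\in Z$. The feasible flows form a compact set, so one of them is lexicographically smallest. Let $F(g)$ be the set of edges on which this flow has $|f_e|<w_e/2$.

If $F(g)$ has a component $A$ that misses $o$, every edge of $\partial A$ is saturated. This gives part 1.

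For part 2, let $g$ and $g'$ agree outside $P$, let $f$ and $f'$ be their selected flows, and suppose $T\subseteq F(g)\cap F(g')$. The flow $f'-f$ has zero net outflow on $D\setminus P$. By changing it only on $T$, we can turn it into a circulation $z$.

For small $t>0$, the flow $f+tz$ is feasible for $g$ and the flow $f'-tz$ is feasible for $g'$. Indeed, off $T$ they are convex combinations of $f$ and $f'$, and on $T$ there is slack. If $z\ne0$, one of $z$ and $-z$ is lexicographically negative, which contradicts the choice of $f$ or $f'$. Hence $f=f'$ off $T$.

Thus $g_P$ is a fixed vector plus the net outflow of a flow on $T$ with $|f_e|\le w_e/2$. The map from flows on $T$ to outflows on $P$ is triangular with diagonal entries $\pm1$, which proves part 2. Taking $P=D$ and discarding the null set in part 1 gives the volume bound. ∎

We next collect the properties of Gumbel noise at one vertex. Let $p_v(l)\propto e^{\theta_v(l)}$ be a probability vector. For $h,h'\in\mathbb R^k$ define
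$$
H_d=\sum_lp_v(l)\,e^{\max(h(l)-d,\ h'(l)+d)},\qquad H=\min_{d\in\mathbb R}H_d,
$$
$$
\rho_v(i,j;h,h')=\frac{p_v(i)\,p_v(j)\,e^{h(i)+h'(j)}}{H^2}.
$$
The minimum is attained at some $d^*$. Let $\nu$ be the probability vector whose entries are the summands of $H_{d^*}$ divided by $H$. We say that $X$ has *density at most $\rho$ on an event $\mathcal E$* if $\Pr[\mathcal E,\ X\in B]\le\rho\operatorname{vol}(B)$ for all Borel sets $B$.

**Proposition 1.** *Under Gumbel noise, the following hold.*

1. *Let $i\ne j$. On the event that $i$ maximizes $\theta_v+\xi_v+h$ and $j$ maximizes $\theta_v+\xi_v+h'$, the difference $\xi_v(i)-\xi_v(j)$ has density at most $\rho_v(i,j;h,h')$.*
2. *Every $f\in\mathbb R^k$ satisfies $\sum_{i,j}\rho_v(i,j;h,h')\,(f(i)-f(j))^+\le\frac14\operatorname{osc}f$.*
3. *We have $\rho_v(i,j;h,h')\le e^{\operatorname{osc}h+\operatorname{osc}h'}p_v(i)p_v(j)$, with equality when $h=h'=0$.*
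4. *Let $i\ne j$. On the event that both are live, $\xi_v(i)-\xi_v(j)$ has density at most $e^8p_v(i)p_v(j)$.*
5. *The number $N_v$ of live labels satisfies $\mathbb EN_v^2\le1+3e^4+2e^8$.*

*Proof.* Drop the subscript $v$ and put $\zeta(l)=\xi(l)+\log p(l)$, so that $\Pr[\zeta(l)\le t]=\exp(-p(l)e^{-t})$.

For part 1, define $z$ and $d$ by $\zeta(i)+h(i)=z+d$ and $\zeta(j)+h'(j)=z-d$. The event says that
$$
\zeta(l)\le z-\max(h(l)-d,\ h'(l)+d)\quad\text{for all }l,
$$
with equality for $l=i,j$. On this event, the joint density of $(\zeta(i),\zeta(j))$ is therefore at most
$$
p(i)p(j)\,e^{h(i)+h'(j)}\,e^{-2z}\exp(-e^{-z}H_d).
$$
The change of variables to $(z,\xi(i)-\xi(j))$ has Jacobian one, and $d$ depends only on the second coordinate. Finally, $\int e^{-2z}\exp(-e^{-z}H_d)\,dz=H_d^{-2}\le H^{-2}$.

For part 2, note that $\rho(i,j;h,h')\le\nu_i\nu_j$, and
$$
\sum_{i,j}\nu_i\nu_j(f(i)-f(j))^+=\int\nu(f>t)\,\nu(f\le t)\,dt\le\tfrac14\operatorname{osc}f.
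$$

Part 3 follows from $H_d^2\ge\big(\sum_lp(l)e^{h(l)}\big)\big(\sum_lp(l)e^{h'(l)}\big)$.

For part 4, put $z=(\zeta(i)+\zeta(j))/2$. If both labels are live, then $\zeta(l)\le z+4$ for every $l$. The joint density is therefore at most $p(i)p(j)e^{-2z}\exp(-e^{-z-4})$, whose integral over $z$ is $e^8p(i)p(j)$.

For part 5, the variables $e^{-\zeta(l)}$ are independent exponentials with rates $p(l)$. Their minimum $t$ is exponential with rate one, and $l$ is live when $e^{-\zeta(l)}\le e^4t$. Given $t$ and the minimizer, the other labels are live independently, with probabilities at most $e^4t\,p(l)$. So the conditional second moment of $N$ is at most $1+3e^4t+e^8t^2$. Take expectations. ∎

We prove Lemma 3 and Theorem 2 together, by induction on the number of free vertices. Both are trivial when there are none. For a given $W$, the proof of Lemma 3 uses Theorem 2 only for strictly larger pinned sets. The proof of Theorem 2 then uses Lemma 3 for $W$ itself.

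*Proof of Lemma 3.* Let $P\ne\emptyset$ be the set of non-root vertices of $T$, and condition on the noise outside $P$. For $\sigma,\sigma'\in[k]^P$, let $x^\sigma$ be the best extension of $(s,\sigma)$ and $y^{\sigma'}$ the best extension of $(s',\sigma')$. These labelings are now fixed.

Consider the event that $x_P=\sigma$, $y_P=\sigma'$ and $T\subseteq F$. It forces $x=x^\sigma$ and $y=y^{\sigma'}$, which determines $D$, $q$ and $g_{D\setminus P}$. By Lemma 2, the vector $(\xi_v(\sigma_v)-\xi_v(\sigma'_v))_{v\in P}$ then lies in a fixed set of volume $\prod_{e\in T}q_e^+$.

Suppose that $e\in T$ joins $v$ to its parent $u$. Then
$$
q_e=f(\sigma_v)-f(\sigma'_v),\qquad f(l)=\theta_{uv}(x_u,l)-\theta_{uv}(y_u,l),\qquad\operatorname{osc}f\le c_e.\tag{5}
$$
The function $f$ depends only on the two labels of the parent. We will repeatedly sum over $(\sigma,\sigma')$ one vertex at a time, starting from the leaves.

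**Case (c).** The event has probability at most $\prod_{e\in T}(q_e^+/4)$. By (5), the sum of $q_e^+$ over the two ordered pairs of distinct labels at $v$ is at most $c_e$. Summing from the leaves gives the lemma with $\lambda_e=c_e/4$.

**Gumbel noise.** The event also requires $\sigma_v$ and $\sigma'_v$ to be optimal against the fields of $x^\sigma$ and $y^{\sigma'}$ at each $v\in P$. Each of these requirements involves only $\xi_v$. Proposition 1.1 and independence give
$$
\Pr[T\subseteq F]\le\prod_{e\in T}\frac{c_e}4\cdot\mathbb E\sum_{\sigma,\sigma'}\omega(\sigma,\sigma'),\tag{6}
$$
where
$$
\omega(\sigma,\sigma')=\prod_{e\in T}\frac{4q_e^+}{c_e}\prod_{v\in P}\rho_v\big(\sigma_v,\sigma'_v;\,h_v^{x^\sigma},h_v^{y^{\sigma'}}\big).
$$
Let $\omega_0$ be the same expression with all fields set to zero. It does not depend on the noise. By (5) and Proposition 1.2, summing from the leaves gives $\sum\omega_0\le1$.

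**Case (b).** Every field has oscillation at most $4/5$. Proposition 1.3 gives $\omega\le e^{8|P|/5}\omega_0$, so we may take $\lambda_e=e^{8/5}c_e/4$.

**Case (a).** Define
$$
\varepsilon=\frac{\log(1/\beta)}{44},\qquad\kappa=\frac{\varepsilon^3}{16e^{16}},\qquad\eta(\alpha)=\frac{\varepsilon^3I}{\log(1/\kappa)}.\tag{7}
$$
Since $\alpha\ge1/2$, we have $\varepsilon\le1$, $I\le1$ and $\eta\le\varepsilon^2$. We will show that
$$
\mathbb E\sum\omega\le e^{44\varepsilon|P|}=\beta^{-|P|}.\tag{8}
$$
Then (6) gives the lemma with $\lambda_e=c_e/(4\beta)$, whose sum at any vertex is at most $\alpha/\beta=\beta$.

*Step 1: few other vertices depend on the labels of $P$.* Let $x^0$ and $y^0$ be the labelings $x^\sigma$ and $y^{\sigma'}$ for $\sigma=\sigma'=(1,\dots,1)$. Define
$$
X(\sigma,\sigma')=|\{u\notin P:x^\sigma_u\ne x^0_u\}|+|\{u\notin P:y^{\sigma'}_u\ne y^0_u\}|.
$$
Apply Theorem 2 with the larger pinned set $W\cup P$. By Cauchy–Schwarz, $\mathbb Ee^{IX/2}\le e^{|P|}$ for each fixed $(\sigma,\sigma')$. Proposition 1.3 gives $\omega\le e^{8|P|}\omega_0$. Therefore
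$$
\mathbb E\sum\omega\,e^{IX/2}\le e^{9|P|}.\tag{9}
$$

*Step 2: a sample predicts the fields.* This step is an instance of Maurey's empirical method (Pisier, 1981). For $u\notin W$ put $\pi_u=\varepsilon^{-2}\max_{v\in P}c_{uv}$, where $c_{uv}=0$ if $uv\notin E$. Then
$$
\pi_u\le\eta/\varepsilon^2\le1,\qquad\sum_u\pi_u\le4|P|/\varepsilon^2.
$$
A *sketch* is a set $R$ of vertices with $\pi_u>0$, together with two labels $l_u,l'_u$ for each $u\in R$. For $v\in P$, let $\hat h_v$ be the vector
$$
h_v^{x^0}(\cdot)+\sum_{u\in R}\frac{\theta_{vu}(\cdot,l_u)-\theta_{vu}(\cdot,x^0_u)}{\pi_u}
$$
with each coordinate clipped to $[-4,4]$. Define $\hat h'_v$ in the same way from $y^0$ and the labels $l'_u$. Let $\hat\omega$ be $\omega$ with these fields in place of the true ones. For a fixed sketch, the new fields do not depend on $(\sigma,\sigma')$.

Now fix $(\sigma,\sigma')$. Let $U$ consist of the vertices with $\pi_u>0$ that lie in $P$ or are counted in $X$, so that $|U|\le|P|+X$. Form a random sketch by including each $u\in U$ independently with probability $\pi_u$, with its true labels $(x_u^\sigma,y_u^{\sigma'})$. Write $\mathbb E_R$ for the expectation over this choice.

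Before clipping, $\hat h_v(l)-h_v^{x^\sigma}(l)$ is a sum of independent centered terms. By (1), the term of $u$ has absolute value at most $c_{uv}/\pi_u\le\varepsilon^2$ and variance at most $c_{uv}^2/\pi_u\le\varepsilon^2c_{uv}$. The total variance is at most $4\varepsilon^2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ now bounds the moment generating function of the sum at $\pm1/\varepsilon$ by $e^4$. The same holds for $\hat h'_v$.

Let $Y_l$ be the larger of the two absolute errors at $v$ and label $l$. Clipping can only reduce these errors, so $\mathbb E_Re^{Y_l/\varepsilon}\le4e^4\le e^6$. By Jensen's inequality,
$$
\mathbb E_RY_l\le6\varepsilon,\qquad\mathbb E_Re^{Y_l}\le e^{6\varepsilon}.
$$
Let $H$, $d^*$ and $\nu$ belong to the true fields at $v$, and let $\hat H$ and $\hat\rho_v$ belong to the predicted fields. Evaluating at $d^*$ shows that $\hat H\le H\sum_l\nu_le^{Y_l}$. Hence
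$$
\mathbb E_R\log\frac{\hat\rho_v}{\rho_v}\ \ge\ -\mathbb E_RY_{\sigma_v}-\mathbb E_RY_{\sigma'_v}-2\log\sum_l\nu_l\,\mathbb E_Re^{Y_l}\ \ge\ -24\varepsilon.
$$
By (7), we also have $\log(1/\kappa)\,\mathbb E_R|R|\le\varepsilon I|U|$. One more application of Jensen's inequality yields
$$
\omega\,e^{-\varepsilon I|U|}\le e^{24\varepsilon|P|}\,\mathbb E_R\big[\kappa^{|R|}\hat\omega\big].\tag{10}
$$

*Step 3: summing over sketches.* A given set $R$ is sampled with probability at most $\prod_{u\in R}\pi_u$. In every sampled sketch, the labels on $R\cap P$ agree with $(\sigma,\sigma')$ and the labels on $R\setminus P$ are live. So the expectation in (10) is at most the sum of $\hat\omega\prod_{u\in R}\kappa\pi_u$ over all sketches with these two properties.

Sum (10) over $(\sigma,\sigma')$ and exchange the sums. For a fixed sketch, sum $\hat\omega$ from the leaves of $T$.

- A vertex of $P\setminus R$ contributes a factor of at most one, by (5) and Proposition 1.2.
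- A vertex $u\in P\cap R$ has prescribed labels. The predicted fields have oscillation at most 8, so by Proposition 1.3 it contributes at most $4e^{16}p_u(l_u)p_u(l'_u)$.

Summing over sketches gives
$$
\sum\omega\,e^{-\varepsilon I|U|}\le e^{24\varepsilon|P|}\prod_{u\in P}\big(1+4e^{16}\kappa\pi_u\big)\prod_{u\notin W\cup P}\big(1+\kappa\pi_uN_u^2\big).
$$
The $N_u$ are independent, and $\mathbb EN_u^2\le4e^{16}$ by Proposition 1.5. The two products together therefore have expectation at most $\exp(4e^{16}\kappa\sum_u\pi_u)\le e^{\varepsilon|P|}$. Using $|U|\le|P|+X$ and $I\le1$, we obtain
$$
\mathbb E\sum\omega\,e^{-\varepsilon IX}\le e^{26\varepsilon|P|}.\tag{11}
$$

*Step 4: interpolation.* Let $\vartheta=2\varepsilon/(1+2\varepsilon)$, so that $(e^{-\varepsilon IX})^{1-\vartheta}(e^{IX/2})^{\vartheta}=1$. Hölder's inequality with (9) and (11) gives
$$
\mathbb E\sum\omega\le e^{26\varepsilon|P|}\,e^{9\vartheta|P|}\le e^{44\varepsilon|P|}.
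$$
This is (8). ∎

*Proof of Theorem 2.* We use a generating-function version of the tree-graph argument of Aizenman and Newman (1984). Put $t=e^I-1$. For a rooted tree $T$, let $\mu(T)$ be the product over its non-root vertices of $t$ for a leaf and $1+t$ for any other vertex.

Choose a spanning tree $F_0$ of $F$. For $A\subseteq D$, consider the union of the paths in $F_0$ from $A$ to $o$. This union equals $T$ exactly when $A$ contains all the leaves of $T$ and lies within $T$. Therefore
$$
e^{I|D|}=\sum_{A\subseteq D}t^{|A|}=\sum_{T\subseteq F_0}\mu(T).
$$
By Lemma 3, $\mathbb Ee^{I|D|}\le\sum_T\mu(T)\prod_{e\in T}\lambda_e$, where the sum is over all rooted trees.

Let $a_m$ be the maximum, over free vertices $v$, of the total weight of trees of height at most $m$ hanging from $v$, including the factor of $v$ itself. Ignoring the requirement that the subtrees of the children be disjoint, we get
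$$
a_0=t,\qquad a_{m+1}\le t+(1+t)\big(e^{\beta a_m}-1\big)=e^{I+\beta a_m}-1.
$$
Since $e^{I+1-\beta}=1/\beta$, induction gives $a_m\le1/\beta-1$ for all $m$. The edges at $o$ have total $\lambda$-weight at most $\beta|W_{\ne}|$. The sum over rooted trees is thus at most $\exp((1-\beta)|W_{\ne}|)$. ∎

### A.2 Proofs of Lemmas 4–6

*Proof of Lemma 4.* Number the vertices of $A$ from 1 to $a\le L$. For $b\ge0$, put
$$
K_i(b)=K+\operatorname{diag}(b_1,\dots,b_i,0,\dots,0),\qquad\gamma_i(b)=1/\big(K_{i-1}(b)^{-1}\big)_{ii}.
$$
The number $\gamma_i(b)$ depends only on $b_1,\dots,b_{i-1}$ and is nondecreasing in each of them. The matrix determinant lemma gives
$$
\det(K+\operatorname{diag}b)=\det K\,\prod_i\big(1+b_i/\gamma_i(b)\big).\tag{12}
$$

For each $z\in\mathbb Z_{\ge0}^a$ with $\prod_i(1+z_i)\le8^L$, define $b$ recursively by $b_i=z_i\bar\gamma_i$, where $\bar\gamma_i$ is the largest integer power of two not exceeding $\gamma_i(b)$. Let $\mathcal N(o,A)$ be the set of these vectors. Their number is at most
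$$
64^L\sum_z\prod_i(1+z_i)^{-2}\le64^L(\pi^2/6)^a\le128^L.
$$
Each $\gamma_i$ lies between the least eigenvalue of $K$ and $K_{ii}$, so all the numbers involved have polynomial length. Part 1 follows from (12).

For part 2, choose $z_i=\lceil b_i^*/\bar\gamma_i\rceil$ in order. Then $b\ge b^*$, so $\gamma_i(b)\ge\gamma_i(b^*)$ and
$$
1+z_i\le2\big(1+b_i^*/\gamma_i(b^*)\big).
$$
By (12), $\prod_i(1+z_i)\le2^L4^L$, so $b\in\mathcal N(o,A)$. ∎

*Proof of Lemma 5.* Let $S=D\cup\{r\}$. Almost surely, every nonempty $A\subseteq D$ has $\operatorname{loss}(A)>0$. Lemma 1 then gives $c(A,S\setminus A)>0$, so $G[S]$ is connected.

Let $\emptyset\ne A\subseteq D$ and $o\in S\setminus A$. Say that a spanning tree of $G[S]$ *splits at* $(o,A)$ if it is the union of a spanning tree of $G[A\cup\{o\}]$ and a spanning tree of $G[S\setminus A]$. Draw a spanning tree with probability proportional to the product of its edge weights. It splits at $(o,A)$ with probability
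$$
\tau(A\cup\{o\})\,\tau(S\setminus A)/\tau(S).
$$
There are fewer than $(L+1)2^L\le4^L$ pairs $(o,A)$. By a union bound, some spanning tree $T$ splits only at pairs for which this probability is at least $4^{-L}$.

We claim that $(o,A,y_A)$ is admissible whenever $T$ splits at $(o,A)$. Its labels are live because $y$ is optimal. Put $b_v^*=c(\{v\},S\setminus(A\cup\{o\}))$. By the matrix-tree theorem, $\det(K+\operatorname{diag}b^*)$ is the total weight of the spanning trees of $G[S]$ with $S\setminus A$ contracted. Combining such a tree with a spanning tree of $G[S\setminus A]$ gives a spanning tree of $G[S]$, and different combinations give different trees. Hence
$$
\det(K+\operatorname{diag}b^*)\le\frac{\tau(S)}{\tau(S\setminus A)}\le4^L\,\tau(A\cup\{o\})=4^L\det K.
$$
Lemma 4 supplies $b\in\mathcal N(o,A)$ with $b\ge b^*$. For $B\subseteq A$, Lemma 1 gives
$$
0\le\operatorname{loss}(B)\le c(B,S\setminus B)=c\big(B,(A\cup\{o\})\setminus B\big)+b^*(B).
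$$
This implies (4) and proves the claim.

Root $T$ at $r$. If $A$ is the union of the full subtrees of some children of $o$, then $T$ splits at $(o,A)$. The algorithm lists all these blocks, by induction on $|A|$. For a single child $u$, the block arises by *Extend* from the block with anchor $u$ that contains all proper descendants of $u$. For several children it arises by *Join*. Taking all the children of $r$ gives $(r,D,y_D)$. ∎

*Proof of Lemma 6.* Fix $o$, a nonempty set $A$ and $b\in\mathcal N(o,A)$. None of these depends on the noise. Condition on the noise outside $A$, and fix $\sigma,y\in[k]^A$ that differ at every vertex. The event $x_A=\sigma$ determines all of $x$.

Define $g$ as in (3), with $A$ in the role of $S$. Then $g_v$ is $\xi_v(\sigma_v)-\xi_v(y_v)$ plus a fixed number. If (4) holds, then
$$
|g(B)|\le\tfrac32\Big(c\big(B,(A\cup\{o\})\setminus B\big)+b(B)\Big)\qquad\text{for all }B\subseteq A.
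$$
View $b_v$ as the weight of an extra edge from $v$ to $o$. By Lemma 2, the matrix-tree theorem and Lemma 4, this set of vectors has volume at most
$$
3^{|A|}\det(K+\operatorname{diag}b)\le24^L\,\tau(A\cup\{o\}).
$$

Both $\sigma_v$ and $y_v$ must be live. Under Gumbel noise, the density bounds of Proposition 1.4 sum to at most $e^8$ over the ordered pairs $(\sigma_v,y_v)$. Under smooth binary noise they sum to at most $1/2$. Summing over $\sigma$, $y$ and $b$, the expected number of admissible blocks with anchor $o$ and set $A$ is at most $(128\cdot24\,e^8)^L\,\tau(A\cup\{o\})$.

Finally, $\sum_{|A|=a}\tau(A\cup\{o\})\le16^a$. Indeed, there are at most $4^a$ rooted plane trees with $a$ edges, and the embeddings of each one with its root at $o$ have total weight at most $4^a$. Summing over $a\le L$ and over $o$ proves the lemma. ∎

### A.3 Proof of Theorem 4

We use the following result of Berman and Karpinski (1999): there is a constant $\delta_0>0$ such that it is NP-hard to estimate the maximum cut of a 3-regular graph $G_0=(V_0,E_0)$ on $n_0$ vertices within $\delta_0n_0$.

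We construct a model with labels $\pm1$ and zero unary potentials. If $k>2$, give the extra labels unary potential $-n$ and the same pairwise potentials as $+1$. The probability that the optimum uses any of them is then exponentially small in $n$.

Up to a constant that does not depend on the labeling, the noise contributes $\sum_v\chi_vx_v$, where $\chi_v=(\xi_v(+1)-\xi_v(-1))/2$. This variable has distribution function $\Phi(t)=(1+\tanh t)/2$.

**Construction.** Fix a rational $J\in(1,\alpha)$. We will choose a small rational $\epsilon>0$ and then a large integer $N$, both independent of $G_0$. Replace each $a\in V_0$ by a clique of $N$ vertices with Ising couplings $J/N$. Replace each edge of $G_0$ by a complete bipartite graph with couplings $-\epsilon/N$. The strength is at most $J+3\epsilon\le\alpha$, the edge weights are at most $4J/N\le\eta$, and the degree is less than $4N$.

Let $m_a$ be the average label in clique $a$. Let $\Psi_a(m)$ be the maximum of $\frac1N\sum_{v\in a}\chi_vx_v$ subject to $m_a=m$. After subtracting known constants and dividing by $N$, the optimal score is
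$$
\mathrm{OPT}=\max_m\ \sum_{a\in V_0}\Big(\frac J2m_a^2+\Psi_a(m_a)\Big)-\epsilon\sum_{ab\in E_0}m_am_b,
$$
where each $m_a$ ranges over a grid of spacing $2/N$ in $[-1,1]$.

**The noise produces entropy.** Let $\Phi_a$ be the empirical distribution function of the $\chi_v$ in clique $a$. The best labeling with a given average puts $+1$ on the largest values, so
$$
\Psi_a(m)=\int_0^1\Phi_a^{-1}(u)\,\operatorname{sign}\Big(u-\frac{1-m}2\Big)\,du.
$$
With $\Phi^{-1}(u)=\frac12\log\frac u{1-u}$ in place of $\Phi_a^{-1}$, this integral equals the entropy $\operatorname{Ent}(m)$ of a $\pm1$ variable with mean $m$. Therefore
$$
\max_m|\Psi_a(m)-\operatorname{Ent}(m)|\le\int_0^1|\Phi_a^{-1}-\Phi^{-1}|=\int_{\mathbb R}|\Phi_a-\Phi|.
$$
The right side has expectation at most $N^{-1/2}\int\sqrt{\Phi(1-\Phi)}=\pi/(2\sqrt N)$.

Put $f(m)=Jm^2/2+\operatorname{Ent}(m)$. By Markov's inequality and the uniform continuity of $f$, with probability at least $0.95$,
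$$
\Big|\mathrm{OPT}-\max_{m\in[-1,1]^{V_0}}\Big(\sum_af(m_a)-\epsilon\sum_{ab\in E_0}m_am_b\Big)\Big|\le o_N(1)\,n_0.\tag{13}
$$
Here $o_N(1)\to0$ as $N\to\infty$, uniformly in $G_0$.

**The phases encode a cut.** We have $f'(m)=Jm-\operatorname{artanh}m$ and $J>1$. So $f$ has exactly two maximizers $\pm m_*$, with $m_*>0$ and common value $f_*$. Restricting every $m_a$ to $\pm m_*$ shows that the maximum in (13) is at least
$$
n_0f_*+\epsilon m_*^2\big(2\operatorname{maxcut}(G_0)-|E_0|\big).\tag{14}
$$

Conversely, let $t(m)$ be the distance from $m$ to $\{\pm m_*\}$. Rounding each $m_a$ to the nearer of $\pm m_*$ changes $m_am_b$ by at most $t(m_a)+t(m_b)$. The maximum in (13) therefore exceeds (14) by at most
$$
n_0\max_m\big(f(m)-f_*+3\epsilon\,t(m)\big).
$$
This is $o(\epsilon)\,n_0$ as $\epsilon\to0$. Indeed, any maximizer has $f(m)\ge f_*-3\epsilon$, which forces $t(m)\to0$.

Thus $\mathrm{OPT}$ determines $\operatorname{maxcut}(G_0)$ up to an error of $n_0\,(o(\epsilon)+o_N(1))/(2\epsilon m_*^2)$. Choose $\epsilon$ and then $N$ so that this error is below $\delta_0n_0/2$.

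The reduction samples the polynomially many noise bits that the assumed algorithm can read, with negligible statistical error. It then runs the algorithm and evaluates the returned labeling to constant accuracy per vertex. With probability at least $0.75-0.05-o(1)>2/3$, it estimates the maximum cut within $\delta_0n_0$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
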